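# Adaptivity helps polynomially: the $l_0$ cost of $K$-sparse sensing and a phase transition at $2K$ measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta and Grover introduced the $l_0$ cost, the number of non-zero entries of the sensing matrix, and showed that adaptivity lowers it by a factor $\log N$ for one-sparse signals. For $K$-sparse signals, dense measurements carry more information, so the number of measurements $M$ and the $l_0$ cost compete. We determine this trade-off up to constant factors for binary matrices, noiseless measurements, and $K=N^\theta$ non-zero entries of equal amplitude. Put $n=N/K$ and $\beta=2K/M$, and let $M=O(K)$ exceed the classical recovery threshold by a constant factor. The optimal adaptive cost is $\Theta\big(N\int_1^n u^{\beta-2}du\big)$, while the optimal non-adaptive cost is $\Theta(Nn^\beta)$. Thus the adaptive cost is linear above $2K$ measurements, of order $N\log N$ at $2K$, and polynomially larger below. The gain from adaptivity can approach $\sqrt N$. The optimal adaptive strategy is deterministic, explicit and error-free, and the converse covers randomized strategies that may err. We also show that $\Theta(\log\log N)$ rounds of adaptivity are necessary and sufficient for linear cost.

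## I. Introduction

Consider recovering a signal $\boldsymbol x\in\{0,\mu\}^N$ with $K$ non-zero entries from

$$\boldsymbol y=\boldsymbol A\boldsymbol x,\qquad \boldsymbol A\in\{0,1\}^{M\times N}.$$

Each row of $\boldsymbol A$ is a pool of coordinates, and each one in $\boldsymbol A$ is a filter tap or a mixing operation. Dutta and Grover [1] proposed counting these ones. For $K=1$ and $M=\Theta(\log N)$, they proved that non-adaptive sensing costs $\Theta(N\log N)$, whereas bisection costs $O(N)$.

When $K=1$, bisection is optimal in both respects: it uses the fewest measurements and has linear cost. For large $K$ it still has linear cost, but it takes about $K\log(N/K)$ measurements, a factor of order $\log K$ more than necessary. In this paper we ask whether that factor can be saved at linear cost and, when it cannot, what the saving costs.

The number of measurements alone has been studied at length, under the names coin weighing and quantitative group testing [2]–[4]. For $K=N^\theta$, the threshold for non-adaptive recovery with small error probability is

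$$M_0=\frac{2K\log(N/K)}{\log K}$$

[6]–[8]. Bshouty [9] gave an efficient adaptive strategy with $(1+o(1))M_0$ measurements, and Hahn-Klimroth et al. [10] gave an efficient non-adaptive one with $O(M_0)$. These strategies use heavy columns and were not designed for low $l_0$ cost. Sparsity constraints have been analysed for Boolean group testing [11], [12], where a test carries at most one bit, and for restricted isometries [13]. We know of no earlier strategy with $O(M_0)$ measurements and linear cost, and of no super-linear lower bound on the adaptive cost in this regime.

We find that for $K\le\sqrt N$ there is no conflict: $(1+\delta)M_0$ adaptive measurements can be taken at cost $O(N)$. For larger $K$, a second threshold appears at $M=2K$. Between $M_0$ and $2K$ recovery is possible, but every strategy has super-linear cost.

*Why should $2K$ be critical?* Write $n=N/K$. At level $j$ of bisection there are about $K$ active blocks of size $n2^{-j}$, each hiding one bit. A suitable matrix with $m$ rows determines $m/2$ bits through columns of weight $1$, another $m/2$ through columns of weight $2$, another $m/2$ through columns of weight $4$, and so on. Heavy columns are too expensive for large blocks. We therefore stagger the searches, so that all levels are present in the same measurements, and give the heavy columns to the small blocks. With $\beta=2K/M$, level $j$ receives columns of weight about $2^{\beta j}$ and costs $N2^{(\beta-1)j}$. These costs have a bounded sum, relative to $N$, exactly when $\beta<1$. Our converse shows that no strategy can avoid this sum.

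Several ingredients come from earlier work. Lemma 3 adapts the recursive detecting matrices of Cantor and Mills [4] and Chang and Weldon [5], with multi-valued unknowns as in [3], [9]. The staggering is reminiscent of spatial coupling [10]. The adaptive converse is in the spirit of dependence balance bounds [14], and the bound on rounds follows the round-by-round approach of [15], [16]. The non-adaptive baseline uses the standard variance and first-moment arguments [2], [6]–[8].

## II. Notation and Problem Formulation

We scale so that $\mu=1$. Let $S$ be the support of $\boldsymbol x$, with $|S|=K$, and call $x(I)=|S\cap I|$ the *count* of a set $I$. Measurement $t$ chooses a pool $P_t$ and returns $y_t=x(P_t)$. The $l_0$ cost is

$$\|\boldsymbol A\|_{0,0}=\sum_t|P_t|.$$

A strategy makes at most $M$ measurements and may be randomized. It has $r$ *rounds* if its pools are chosen in $r$ groups, each depending only on the outcomes of earlier groups. It is *non-adaptive* if $r=1$. It is *valid* if, for every $S$, it outputs $S$ with probability at least $1/2$. Its *cost* is $\max_S\mathbb E\|\boldsymbol A\|_{0,0}$. Let $\mathcal C_{\rm ad}(M)$ and $\mathcal C_{\rm na}(M)$ be the optimal costs of valid adaptive and non-adaptive strategies.

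Fix $\theta\in(0,1)$ and $\delta>0$, let $N$ be large, and put

$$K=\lfloor N^\theta\rfloor,\qquad n=N/K,\qquad \ell=\lceil\log n\rceil,\qquad \beta=2K/M .$$

Here $\log$ has base two. We assume throughout that $M\ge(1+\delta)M_0$, or equivalently

$$n^\beta\le K^{1/(1+\delta)}.\tag{1}$$

In particular $\beta=O(1)$. Positive constants $c,C$, and those implicit in asymptotic notation, depend only on $\theta$, $\delta$ and, where it appears, $T$.

## III. Main Results

We begin with the non-adaptive baseline.

**Theorem 1.** *For $(1+\delta)M_0\le M\le K\log N$,*

$$\mathcal C_{\rm na}(M)=\Theta\big(Nn^\beta/\beta\big).$$

*Proof Sketch:* A pool of size $w$ has an outcome of variance at most $w/n$. To distinguish $n^K$ signals, the outcomes need standard deviation of order $n^{K/M}$. Random pools of the corresponding size suffice.

Our main result is the adaptive counterpart.

**Theorem 2.** *For every $M\ge(1+\delta)M_0$,*

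$$\mathcal C_{\rm ad}(M)=\Theta\big(NF(\beta)\big),\qquad F(\beta)=\int_1^n u^{\beta-2}\,du .$$

*The upper bound is attained by a deterministic polynomial-time strategy that recovers every $S$.*

*Proof Sketch:* The strategy is the staggered bisection described above. For the converse, fix a scale $u$ and let a genie disclose each coordinate once its posterior probability reaches $u/n$. The disclosures leave about $K\log u$ bits for the measurements to supply. A martingale inequality shows that supplying them costs $\Omega(Nu^{\beta-1})$ in a weighted sense. The weights of each matrix entry have a bounded sum over dyadic $u$, so these bounds add.

**Corollary 1.** *Let $M=\lfloor TK\rfloor$ with $T>2(1-\theta)/\theta$ fixed. The optimal costs have the following orders.*

| | Adaptive | Non-adaptive | Gain |
|---|---|---|---|
| $T>2$ | $N$ | $Nn^{2/T}$ | $n^{2/T}$ |
| $T=2$ | $N\log N$ | $Nn$ | $n/\log N$ |
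| $T<2$ | $Nn^{2/T-1}$ | $Nn^{2/T}$ | $n$ |

For example, let $K=\lfloor\sqrt N\rfloor$ and take $T$ slightly above $2$. The adaptive cost is linear, while the non-adaptive cost is nearly $N^{3/2}$.

The last theorem determines how much adaptivity is needed.

**Theorem 3.** *Let $M=\lfloor TK\rfloor$ with $T>\max\{2,\,2(1-\theta)/\theta\}$ fixed, and put $\Gamma=400T$. Every valid strategy with $r$ rounds has cost $\Omega(Nn^{\Gamma^{-r}})$, so linear cost requires $\Omega(\log\log N)$ rounds. Some valid strategy has linear cost and $O(\log\log N)$ rounds.*

*Proof Sketch:* At linear cost, a round can typically multiply the number of known address bits by only a constant. Asking for geometrically growing groups of address bits attains this rate.

## IV. Proofs of Theorems 1, 2 and 3

### A. Preliminary Results

**Lemma 1.** *Suppose a valid strategy has cost $\mathcal C$, and let $S$ be uniformly random. Some fixing of the strategy's randomness succeeds with probability at least $1/4$ and has expected cost at most $4\mathcal C$. Moreover, $\mathcal C=\Omega(N)$.*

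*Proof:* At least a third of the random seeds have success probability at least $1/4$. At most a quarter have expected cost above $4\mathcal C$. This proves the first claim.

Fix such a seed. A run is determined by the values of the measured coordinates, listed in order of first use. Hence the number of supports recovered while measuring at most $N/2$ coordinates is at most

$$\sum_{k\le K}\binom{\lfloor N/2\rfloor}{k}\le (K+1)2^{-K}\binom NK.$$

The cost therefore exceeds $N/2$ with probability at least $1/4-o(1)$. ∎

In all lower bounds we work with this deterministic strategy and uniform $S$. We also use $\binom NK\ge n^K$.

**Lemma 2.** *If $V\ge M$, at most $(11V/M)^M$ vectors in $\mathbb Z^M$ have $l_1$ norm at most $V$.*

*Proof:* Their number is at most $2^M\binom{\lfloor V\rfloor+M}{M}\le(4eV/M)^M$. ∎

Next we construct columns of graded weights. A *track* is a word $a\in\{0,1\}^\nu$, and its *digits* are the positions $i$ with $a_i=1$. A *segment* $\sigma$ on this track is an integer interval $(s,f]\subseteq\{1,\dots,\nu\}$ containing $b_\sigma\ge1$ digits. We call $b_\sigma$ its *width*. Its vector $v_\sigma\in\{0,\pm1\}^{2^\nu}$ is the tensor product, over $i=1,\dots,\nu$, of the following factors.

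| | $i\le s$ | $s<i\le f$ | $i>f$ |
|---|---|---|---|
| $a_i=1$ | $(1,1)$ | $(1,0)$ | $(1,0)$ |
| $a_i=0$ | $(1,-1)$ | $(1,-1)$ | $(0,1)$ |

Thus $v_\sigma$ has exactly $2^{f-b_\sigma}$ non-zero entries.

**Lemma 3.** *Take a family of segments in which those on the same track are disjoint. Then integers $0\le w_\sigma<2^{b_\sigma}$ can be recovered in polynomial time from $y=\sum_\sigma w_\sigma v_\sigma$.*

*Proof:* We use induction on $\nu$. For $\nu=0$ the family is empty. Split $y=(y',y'')$ according to the first tensor factor, and let $\bar v_\sigma$ be the product of the remaining factors. There are three classes of segments:

- $\mathcal A$: $a_1=0$, with first factor $(1,-1)$;
- $\mathcal B$: $a_1=1$ and $s\ge1$, with first factor $(1,1)$;
- $\mathcal D$: $a_1=1$ and $s=0$, with first factor $(1,0)$.

Therefore

$$y'+y''=2\sum_{\mathcal B}w_\sigma\bar v_\sigma+\sum_{\mathcal D}w_\sigma\bar v_\sigma .$$

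The segments in $\mathcal D$ lie on distinct tracks. Index the two entries of each factor by $1,0$, in that order. For $\sigma\in\mathcal D$, the vector $\bar v_\sigma$ equals $\pm1$ at $\bar a=(a_2,\dots,a_\nu)$. It vanishes at every index that is not coordinatewise at least $\bar a$. These vectors are thus triangular, and hence independent modulo $2$. We can read off $w_\sigma\bmod2$ for all $\sigma\in\mathcal D$.

Subtract the contribution of these bits from $y$. Then

$$(y'+y'')/2=\sum_{\mathcal B}w_\sigma\bar v_\sigma+\sum_{\mathcal D}\lfloor w_\sigma/2\rfloor\bar v_\sigma .$$

Deleting position $1$ makes this an instance of dimension $\nu-1$. Widths in $\mathcal B$ are unchanged, widths in $\mathcal D$ fall by one, and segments of width zero are dropped. Solve this instance and subtract its contribution. What remains is $y'=\sum_{\mathcal A}w_\sigma\bar v_\sigma$, a second instance of dimension $\nu-1$. The recursion takes time polynomial in $2^\nu$. ∎

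The following lemma turns these signed vectors into binary measurements without adding rows.

**Lemma 4.** *Let $I_1,I_2,\dots$ be disjoint sets with known counts $k_l\ge1$, and let $I_l'\subseteq I_l$. Put*

$$b_l=\lfloor\log k_l\rfloor+1,\qquad U_l=b_1+\dots+b_{l-1}.$$

*Suppose that $m$ is a positive multiple of $2^\nu$ and that $2U_l/m+2b_l\le\nu$ for every $l$. Then one round of $m$ measurements determines every $x(I'_l)$, and each coordinate of $I_l$ lies in at most $k_l2^{2U_l/m}$ of its pools.*

*Proof:* Use $m/2^\nu$ copies of the construction on disjoint sets of rows. There are $m$ tracks, and every position is a digit of exactly $m/2$ of them. We assign segments in the order $l=1,2,\dots$, each starting where the previous segment on its track ended.

At step $l$, put $L=\lfloor2U_l/m\rfloor+2b_l-1\le\nu$. The number of unused digits in positions up to $L$ is at least

$$Lm/2-U_l>(b_l-1)m.$$

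Some track therefore has room for a segment of width $b_l$ ending at a position $f\le L$. Its vector $v_l$ has at most $2^{L-b_l}\le k_l2^{2U_l/m}$ non-zero entries.

Include $I'_l$ in the pools where $v_l=1$, and include $I_l\setminus I'_l$ in those where $v_l=-1$. Since $x(I_l\setminus I'_l)=k_l-x(I'_l)$, the outcome is $\sum_l x(I'_l)v_l$ plus a known vector. As $x(I'_l)<2^{b_l}$, Lemma 3 applies. ∎

### B. Non-adaptive Sensing

*Proof of Theorem 1, lower bound:* Let the matrix have $w$ ones. Each $y_t$ is hypergeometric, with variance at most its mean $|P_t|/n$. By Cauchy–Schwarz,

$$\mathbb E\sum_t\big|y_t-\lfloor\mathbb Ey_t\rfloor\big|\le V:=M+\sqrt{Mw/n}.$$

With probability at least $1/8$, recovery succeeds and the sum is at most $8V$. Lemma 2 gives $n^K/8\le(88V/M)^M$, so $V/M\ge n^{\beta/2}/100$. If $n^{\beta/2}\ge200$, it follows that

$$w\ge cnMn^\beta=2cNn^\beta/\beta.$$

Otherwise $n^\beta/\beta=O(\log N)$, and it suffices to show that $w=\Omega(N\log N)$. With probability at least $1/8$, recovery succeeds and $\sum_t y_t\le z:=\lfloor8w/n\rfloor$. Thus, for any $\epsilon\in(0,1)$,

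$$n^K/8\le\binom{z+M}{M}\le\epsilon^{-z}(1-\epsilon)^{-M}.$$

Since $M\le K\log N$, a small constant $\epsilon$ makes the last factor at most $n^{K/2}$. Hence $z=\Omega(K\log n)$, as required.

*Upper bound:* Take independent Bernoulli$(q)$ entries, with $q\le1/2$. Suppose $|S'|=|S|$ and $|S\setminus S'|=k$. One row gives the same outcome on $S$ and $S'$ with probability

$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-q+qe^{i\omega}|^{2k}d\omega\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-kq(1-\cos\omega)}d\omega\le(1+c_0kq)^{-1/2}.\tag{2}$$

Here $c_0>0$ is absolute. Indeed, as a function of $v=kq$, the middle expression is decreasing, equals $1-v+O(v^2)$ near zero, and is $O(v^{-1/2})$ at infinity.

Choose $q=\Lambda/(c_0K)$, where $\Lambda=C_1n^\beta$ and $C_1$ is a large constant. By (1), $q=o(1)$. The expected cost is $MNq=O(Nn^\beta/\beta)$.

Put $\alpha=k/K$, and fix a constant $D\ge1$ with $\ln(e^4nK^2)\le D\ln n$. We claim that

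$$\ln(1+\Lambda\alpha)\ge\alpha\beta\ln(e^4n/\alpha^2),\qquad 1/K\le\alpha\le1.$$

If $\alpha\le1/D$, concavity bounds the left side below by $D\alpha\ln(1+\Lambda/D)\ge D\alpha\beta\ln n$. If $\alpha>1/D$, it gives the lower bound $\alpha(\beta\ln n+\ln C_1)$. Both suffice when $C_1$ is large.

There are at most $(e^2n/\alpha^2)^k$ alternatives $S'$ for each $k$. By (2) and the claim, the probability that some alternative agrees with $S$ in all $M=2K/\beta$ rows is at most $\sum_{k\ge1}e^{-2k}<1/2$. ∎

### C. The Adaptive Strategy

*Proof of Theorem 2, upper bound:* Since $F(\beta)=\Theta(1)$ for $\beta\le1/2$, we may leave surplus measurements unused and assume $M=\Theta(K)$.

A *block of height $h$* is a non-empty set of the form $\{i2^h+1,\dots,(i+1)2^h\}\cap\{1,\dots,N\}$. To *resolve* a block of known count is to learn the counts of its two halves of height $h-1$. Blocks of count zero are discarded. Set

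$$\eta=\max\{1-\beta,1/\ell\},\qquad Q=B=\ell^2,\qquad \nu=\lfloor\log(K/\ell^3)\rfloor .$$

Choose the integer $g$ with $C_0/\eta\le2^g<2C_0/\eta$, where $C_0$ is a large constant, and put $H=\ell+g$. For large $N$ we have $H\le2\ell$ and $2^H\le N$.

*Step 1: Initial counts.* Measure every block of height $H$. This takes at most $K2^{-g}+1$ measurements and costs $N$.

*Step 2: Crowded blocks.* Working downwards, resolve each block of count above $Q$ by measuring its left half. There are at most $K/Q$ such blocks at each height. This takes at most $2K/\ell$ measurements and costs at most $2^HK/Q=O(N)$.

We are left with disjoint blocks covering $S$, each with a known count between $1$ and $Q$. Call them *roots*.

*Step 3: Batches.* The *type* of a root is the pair consisting of its height and its count. There are at most $(H+1)Q$ types. Distribute the roots of each type as evenly as possible among $B$ batches.

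Give a block of count $k\ge1$ the width $\lfloor\log k\rfloor+1$, which is at most $\min\{k,2\sqrt k\}$. Consider a root of height $h_0\ge h$ and count $k$. By Cauchy–Schwarz, its sub-blocks of height $h$ have total width at most

$$\min\{k,\ 2\sqrt{k2^{h_0-h}}\}.$$

This bound depends only on the type and is at most $Q$. Over all roots, $\sum k=K$ and $\sum2^{h_0}\le N+2^H\le2K2^\ell$. A second use of Cauchy–Schwarz shows that the blocks of height $h$ in any one batch have total width at most

$$\frac KB\min\{1,\ 3\cdot2^{(\ell-h)/2}\}+O(\ell^5).\tag{3}$$

*Step 4: Staggered bisection.* Let $m$ be the largest multiple of $2^\nu$ such that

$$m(B+H)\le M-K2^{-g}-1-2K/\ell .$$

Use at most $B+H$ rounds of $m$ measurements each. In round $t$, batch $i$ resolves its blocks of height $H-(t-i)$, whenever this height lies between $1$ and $H$. Their counts are known, since each is a root or a half of a block resolved in the preceding round.

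In each round, list the participating blocks by decreasing height and apply Lemma 4. At most one batch contributes at each height. Summing (3), a block of height $h$ has

$$\frac{2U_l}{m}\le\beta'\big((\ell-h)_++10\big),\qquad\text{where }\beta'=\frac{2K}{mB}.\tag{4}$$

Now $mB\ge M-K2^{-g}-O(K/\ell)$. With $\epsilon=\min\{\delta,1\}/2$, a sufficiently large $C_0$ therefore ensures that

$$\beta'\le\beta(1+\epsilon\eta)+O(1/\ell).\tag{5}$$

By (1), (4) and (5),

$$2U_l/m+2b_l\le\frac{1+\delta/2}{1+\delta}\log K+O(\log\ell)\le\nu .$$

So Lemma 4 applies in every round. At the end all blocks have height zero, and $S$ is known. At most $M$ measurements have been made.

*The cost.* Over all batches, the blocks of height $h$ have total count at most $K$. By Lemma 4 and (4), Step 4 costs at most

$$\sum_{h=1}^HK2^h\,2^{\beta'((\ell-h)_++10)}=O(N)\Big(2^g+\sum_{j=0}^{\ell-1}2^{(\beta'-1)j}\Big).\tag{6}$$

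Observe that

$$F(\beta)=\Theta\Big(\sum_{j=0}^{\ell-1}2^{(\beta-1)j}\Big)=\Omega(1/\eta),$$

because $\beta-1\ge-\eta$ and $1/\eta\le\ell$. Hence $2^g=O(F(\beta))$.

If $\eta=1/\ell$, then $\beta'\le\beta+O(1/\ell)$, and the last sum in (6) is $O(F(\beta))$. If $\eta=1-\beta$, then $\beta'-1\le-\eta/2+O(1/\ell)$, and that sum is $O(1/\eta)$. In either case the total cost is $O(NF(\beta))$. ∎

### D. The Adaptive Converse

*Proof of Theorem 2, lower bound:* Lemma 1 settles the case $\beta\le1/2$, so assume $\beta>1/2$. Add empty pools so that there are exactly $M$ measurements. Let

$$\pi_t(i)=\Pr(i\in S\mid y_1,\dots,y_{t-1}).$$

Fix a power of two $u$ with $2\le u\le n$, and put $p=u/n$.

*The genie.* Before measurement $t$, a genie discloses coordinates of $\boldsymbol x$ one at a time, always choosing the smallest eligible index. An undisclosed coordinate $i$ is *eligible* if either of the following is at least $p$:

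- $\pi_t(i)$;
- its posterior probability given all outcomes and disclosures so far.

The genie continues until no coordinate is eligible. The strategy itself ignores the genie.

Both posteriors are non-negative martingales starting at $1/n$. By Doob's maximal inequality, the total number $R$ of disclosures satisfies

$$\mathbb ER\le2N/u.\tag{7}$$

Let $\rho_t(i)$ and $\rho'_t(i)$ be the posteriors given all outcomes and disclosures, immediately before and immediately after measurement $t$. Let $P_t^\circ$ be the undisclosed part of $P_t$. Define the weighted cost

$$W_u=\mathbb E\sum_t\sum_{i\in P_t^\circ}\sqrt{\rho_t(i)/p}.$$

We show that these weighted costs have a sum of order at most the true cost, and then that each is large.

*The weighted costs add.* Both $P_t$ and $\pi_t$ are functions of $y_1,\dots,y_{t-1}$, and $\mathbb E[\rho_t(i)\mid y_1,\dots,y_{t-1}]=\pi_t(i)$. Also, $i\in P_t^\circ$ implies $\pi_t(i)<p$. Jensen's inequality gives

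$$W_u\le\mathbb E\sum_t\sum_{i\in P_t}\mathbb I(\pi_t(i)<p)\sqrt{\pi_t(i)/p}.$$

The right side depends on the genie only through $p$. Summing a geometric series over the powers of two $u$, we obtain

$$\sum_uW_u\le4\,\mathbb E\|\boldsymbol A\|_{0,0}.\tag{8}$$

*A small weighted cost makes outcomes predictable.* Let $\hat y_t=\sum_{i\in P_t}\rho_t(i)$ be the conditional mean of $y_t$. Once $y_t$ is observed, it equals $\sum_{i\in P_t}\rho'_t(i)$. Hence

$$y_t-\hat y_t=\sum_{i\in P_t^\circ}\big(\rho'_t(i)-\rho_t(i)\big).$$

Put $d_t(i)=(\rho_t(i)-\rho'_t(i))_+$. Since $y_t-\hat y_t$ has mean zero,

$$\mathbb E|y_t-\hat y_t|=2\,\mathbb E(\hat y_t-y_t)_+\le2\,\mathbb E\sum_{i\in P_t^\circ}d_t(i).\tag{9}$$

Define a convex, continuously differentiable function $\phi$ by $\phi(0)=\phi'(0)=0$ and

$$\phi''(v)=(pv)^{-1/2}\ \text{ for }0<v<p,\qquad \phi''(v)=0\ \text{ for }v>p.$$

Then $0\le\phi(v)\le2v$. Because $\phi''$ is decreasing, for $0<v<p$ and $v'\ge0$ we have

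$$\phi(v')-\phi(v)-\phi'(v)(v'-v)\ge\frac{(v-v')_+^2}{2\sqrt{pv}}.$$

Apply $\phi$ to each posterior martingale and sum over the coordinates. The sum always lies in $[0,2K]$, and its expectation cannot decrease at a measurement or a disclosure. The linear terms have mean zero, and $\rho_t(i)<p$ on $P_t^\circ$. Therefore

$$\mathbb E\sum_t\sum_{i\in P_t^\circ}\frac{d_t(i)^2}{\sqrt{p\rho_t(i)}}\le4K.\tag{10}$$

Terms with $\rho_t(i)=0$ have $d_t(i)=0$ and are omitted.

Let $e_t=y_t-\lfloor\hat y_t\rfloor$. By (9), (10) and Cauchy–Schwarz,

$$\mathbb E\sum_t|e_t|\le V:=M+4\sqrt{KpW_u}.\tag{11}$$

*Counting the successful runs.* By (7), (11) and Markov's inequality, with probability at least $1/8$ all of the following hold: recovery succeeds, $\sum_t|e_t|\le16V$, and $R\le32N/u$.

The vector $(e_t)$ and the string of disclosed bits determine the whole run. Indeed, the past determines which coordinate is disclosed next, and it determines each $\hat y_t$. Pad the string with zeros to length $\lfloor32N/u\rfloor$. It has at most $K$ ones, so there are at most $(32en/u)^K\le(87n/u)^K$ possible strings. Lemma 2 now gives

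$$n^K/8\le(176V/M)^M(87n/u)^K,$$

and hence

$$V/M\ge(u/174)^{\beta/2}/176 .$$

Since $\beta>1/2$, the right side is at least $2$ once $u$ exceeds an absolute constant $u_*$. For such $u$, (11) yields

$$W_u\ge c\,\frac{M^2u^\beta}{Kp}=\frac{4c}{\beta^2}\,Nu^{\beta-1}.$$

Substituting in (8),

$$\mathbb E\|\boldsymbol A\|_{0,0}=\Omega\Big(N\sum_{u_*<2^j\le n}2^{(\beta-1)j}\Big).$$

The finitely many omitted scales are covered by the bound $\Omega(N)$ of Lemma 1. The cost is therefore $\Omega(NF(\beta))$. ∎

### E. The Number of Rounds

*Proof of Theorem 3, lower bound:* Let the deterministic strategy have expected cost at most $\kappa N$, with $\kappa\ge1$. Put $u_k=(64\kappa)^{\Gamma^k}$ for $k\ge0$, and suppose that $u_r\le n/16$.

After round $k\ge1$, a genie discloses coordinates one at a time, for as long as some undisclosed coordinate has posterior at least $u_k/n$. Posteriors are conditioned on all outcomes and disclosures. Define:

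- $D_k$, the expected number of ones disclosed after round $k$;
- $M_k$, the expected number of measurements in round $k$;
- $J_k$, the entropy in nats of the outcomes of round $k$, given everything earlier.

Comparison with a geometric law shows that a non-negative integer variable of mean $\lambda$ has entropy at most $\ln(1+v)+\lambda/v$, for every $v>0$. In round $k$, the undisclosed part of a pool $P$ has conditional mean count at most $|P|u_{k-1}/n$. Taking $v=u_{k-1}^2$ gives

$$J_k\le3M_k\ln u_{k-1}+\kappa K/u_{k-1}.\tag{12}$$

A disclosure with posterior $\rho\ge u_k/n$ has entropy at most $\rho\ln(e/\rho)\le\rho\ln(en/u_k)$. On the other hand, a transcript exhibiting $d$ ones has probability at most $n^{-d}$. These facts bound the entropy of the transcript through round $k$, including its disclosures, from both sides:

$$\sum_{i\le k}D_i\ln n\le\sum_{i\le k}\big(J_i+D_i\ln(en/u_i)\big).$$

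Consequently $D_k\le2\sum_{i\le k}J_i/\ln u_k$. Summing over $k$ and using (12),

$$\sum_kD_k\le4\sum_i\frac{J_i}{\ln u_i}\le\frac{12M}{\Gamma}+\frac K{32}<\frac K{16}.$$

We may assume that the output always has $K$ elements. At the end, each undisclosed coordinate has posterior below $1/16$. So the output contains at most $K/8$ elements of $S$ in expectation, and it equals $S$ with probability at most $1/8$. This contradicts Lemma 1.

Thus $u_r>n/16$, which gives $\kappa\ge n^{\Gamma^{-r}}/128$. Together with Lemma 1, this proves the bound.

*Upper bound:* Choose $\epsilon>0$ so small that $\beta_1=2(1+2\epsilon)/(T-4\epsilon)$ satisfies

$$0<\beta_1(1+\epsilon)<1,\qquad\beta_1<\theta/(1-\theta).$$

Keep $\nu$ as in Section IV-C. Permute the coordinates at random, so that $S$ is uniform. Say that a block of height $\ell-j$ has *depth* $j$. An element of $S$ shares its depth-$j$ block with another element with probability at most $2^{1-j}$.

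Fix positive integer constants $g,j_0$ with $2^{-g}\le\epsilon/2$ and $2^{1-j_0}\le\epsilon/20$. The strategy has three phases. It aborts if one of the stated bounds on counts or measurements fails.

*Phase 1.* Measure the blocks of depth $-g$, using at most $\epsilon K$ measurements. Their counts are hypergeometric with bounded mean, so with probability $1-o(1)$ all are at most $\ell^2$.

Descend to depth $j_0$ with one application of Lemma 4 per depth. Take $m$ to be the largest multiple of $2^\nu$ not exceeding $\epsilon K/(g+j_0)$. As $U_l\le K$, we have $2U_l/m=O(1)$. This descent takes $O(1)$ rounds and at most $\epsilon K$ measurements, and costs $O(N)$.

*Phase 2.* Resolve blocks of count at least two by direct measurements, down to depth $\lceil3\log\ell\rceil$. This takes $O(\log\ell)$ rounds and costs $O(N)$. The expected number of measurements is at most $K2^{1-j_0}$, so it is at most $\epsilon K$ with probability at least $19/20$.

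With probability $1-o(1)$, the remaining blocks of count at least two contain at most $K'=\lceil K/\ell^2\rceil$ elements of $S$. Measure these blocks in one round, using $\lceil CK'\ell\rceil=o(K)$ rows of independent Bernoulli$(1/K')$ entries. For large $C$, (2) shows that an alternative differing in $k$ elements survives with probability at most $N^{-3k}$. There are at most $N^{2k}$ such alternatives, so these elements are recovered with probability $1-o(1)$. The expected cost is $O(\ell\cdot K'n/\ell^3)=o(N)$.

*Phase 3.* At most $K$ blocks remain. Each has count one and size at most $2^{\ell-j_0}$. Give its coordinates binary addresses, with bits numbered $j_0+1,\dots,\ell$. Put

$$j_{k+1}=\min\{\ell,\lceil(1+\epsilon)j_k\rceil\}.$$

Stage $k$ learns bits $j_k+1,\dots,j_{k+1}$, and there are $s=O(\log\ell)$ stages. Divide the blocks evenly into $B=\lceil s/\epsilon\rceil$ batches. Start one batch in each round and advance every active batch by one stage per round. At most $B+s$ rounds are needed.

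A block in stage $k$ has at most $2^{\ell-j_k}$ candidates left. Each requested bit is a question of width one in the sense of Lemma 4, with $I$ the candidate set and $I'$ the candidates whose bit is one.

In each round, list the questions by increasing stage, keeping those of one block consecutive. Deal them cyclically into $\ell$ groups. No group receives two questions about the same block. Apply Lemma 4 separately to each group, with $m$ the largest multiple of $2^\nu$ satisfying

$$m\ell(B+s)\le(T-4\epsilon)K.$$

A question in stage $k$ has $U_l\le\lceil K/B\rceil j_{k+1}/\ell$, and so $2U_l/m\le\beta_1j_{k+1}$ for large $N$. The lemma applies because $\beta_1\ell+2\le\nu$. The cost of this phase is at most

$$\sum_kKj_{k+1}2^{\ell-j_k+\beta_1j_{k+1}}=O(N)\sum_kj_k2^{-(1-\beta_1(1+\epsilon))j_k}=O(N).$$

In total the strategy uses $O(\log\log N)$ rounds and at most $(T-\epsilon+o(1))K\le M$ measurements. It succeeds with probability at least $19/20-o(1)$. ∎

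### F. Discussion on the Range of $M$

*Proof of Corollary 1:* Evaluating the integral gives

$$F(\beta)=\begin{cases}\Theta\big(1/(1-\beta)\big),&1-\beta\ge1/\ell,\\ \Theta(\log N),&|1-\beta|\le1/\ell,\\ \Theta\big(n^{\beta-1}/(\beta-1)\big),&\beta-1\ge1/\ell.\end{cases}$$

Substitute $\beta=2/T+O(1/K)$ into Theorems 1 and 2. ∎

These formulas also describe the transition itself. For $\theta>1/2$, it occupies a window of $\Theta(K/\log N)$ measurements around $2K$. Above this window, $(2+\epsilon)K$ measurements with $\epsilon\le1$ have optimal cost $\Theta(N/\epsilon)$.

At the other end of the range, take $M=\lfloor K\log N\rfloor$. The concluding section of [1] suggests costs of $\Theta(NK\log N)$ without adaptivity and $O(NK)$ with it, for this order of $M$. In the present model the optimal costs are $\Theta(N\log N)$ and $\Theta(N)$. The logarithmic gain found in [1] thus persists at this value of $M$, and it becomes polynomial when $M$ falls to order $K$.

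## V. Conclusions

We have determined the order of the $l_0$ cost of binary sensing, with and without adaptivity, for signals with $N^\theta$ equal non-zero entries. For $\theta\le1/2$, linear cost is compatible with any number of measurements a constant factor above $M_0$. For $\theta>1/2$, linear cost requires more than $2K$ measurements, although fewer suffice for recovery. With $M=\Theta(K)$, no fixed number of rounds attains linear cost in the range of Theorem 3.

Our results do not cover measurement noise, unequal amplitudes, or the range $M\le(1+o(1))M_0$. The leading constant of the adaptive cost also remains open.
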